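# Delays versus dictionaries: Sharp limits of linear memory in Koopman models of chaotic plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman model built from input-output data can be enlarged by adding nonlinear functions or by adding delays. We determine how far delays can replace nonlinear functions when a Lipschitz plant operates ergodically on a compact invariant set and has positive entropy given its inputs. We cover all estimators that are linear in a stream of features, with unlimited memory and arbitrary input-dependent coefficients.

If the state has exact dimension $D>0$ given the inputs, then estimating the indicator dictionary of mesh $\delta$ to a small mean-square error takes $\delta^{-D+o(1)}$ features per sample. The exponent is the same as without memory. For volume-preserving $C^2$ plants on a torus with i.i.d. inputs, we find the exact asymptotic trade-off between features and error for Fourier dictionaries.

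We also answer a question of Strässer et al. on the order of lifting and delay embedding. For generic output maps, lifting first and eliminating the lifted state linearly leaves a prediction error that no dictionary or window removes. This holds in mean square for fully supported i.i.d. inputs with positive entropy, and in the worst case whenever the invariant set has a linearly unstable interior equilibrium. For uniformly observable plants, embedding first has no such error floor.

**Keywords:** Koopman operator; Input-output data; Delay embedding; Entropy; Fundamental limits.

## 1. Introduction

Koopman methods describe a nonlinear system through the linear evolution of a dictionary of functions. When only inputs and outputs are measured, the designer must choose both a dictionary and a window of past samples. Delays are the cheaper resource, since they need no design and are processed by linear algebra. They are the basis of Hankel dynamic mode decomposition and its relatives (Arbabi and Mezić, 2017; Brunton et al., 2017; Kamb et al., 2020) and are widely used in Koopman-based predictive control (Korda and Mezić, 2018). Observers for lifted bilinear models (Surana, 2016; Otto et al., 2024) rely on the same principle. They recover many lifted coordinates from a few outputs by linear filtering.

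Strässer et al. (2026) recently obtained closed-loop guarantees by first forming an extended state of past inputs and outputs and then lifting it. Their design becomes expensive for large dictionaries, and they observe that a long window without nonlinear lifting predicts their example well. They also ask how their construction compares with the opposite order, in which one lifts the state first and then derives an input-output model of the bilinear surrogate. Both points lead to one question: how much nonlinear lifting can linear memory replace?

Several obstructions are known. Exact finite-dimensional linear embeddings require special structure (Shang et al., 2026; Heeg and Worthmann, 2026), and multiple limit sets can rule out continuous one-to-one embeddings (Liu et al., 2025). These results do not cover approximate models that are continually corrected by measurements. Koltai and Kunde (2024) study linear prediction from long windows for autonomous systems. The closest precedent is classical: an invertible system of positive entropy has a Lebesgue spectral component of infinite multiplicity (Rokhlin, 1967). Hence the delays of finitely many functions cannot span all observables. However, this gives neither a rate nor a statement about models scheduled by inputs.

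In this paper, we count the new features that an estimator receives per sample and let it use their entire history linearly. For ergodic operation on a compact invariant set, we prove the following.

1. If the entropy given the inputs is positive and the conditional law of the state has exact dimension $D>0$, then memory does not improve the exponent in the required number of features (Theorem 3.2).
2. For volume-preserving $C^2$ plants on a torus with i.i.d. inputs and a positive Lyapunov exponent, the optimal relative error for $N$ Fourier modes and $rN$ features per sample tends to
$$\sum_{j\ge1}\big(\mathbb P(\tau=j)-r\big)_+ .$$
Here $\tau$ is the time that a random wave vector spends in the unit ball under the linearized dynamics (Theorem 4.4). Below the threshold $r=\mathbb P(\tau=1)$, our optimal estimator uses a finite preview of the inputs.
3. Lifting first and eliminating the lifted state linearly has an error floor for generic output maps. We show this for fully supported i.i.d. inputs with positive entropy, and in the worst case for plants with a linearly unstable interior equilibrium (Theorems 5.1 and 5.2).

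The proofs borrow several ideas. These are martingale differences from entropy theory (Rokhlin, 1967), dimension counting per unit time (Landau, 1967), the cell count of Ruelle (1978), escape of wave vectors (Faure et al., 2008), and the last-exit decomposition for the range of a random walk (Spitzer, 1964).

Section 2 gives the setting. Sections 3 and 4 establish the exponent and the exact trade-off. Section 5 compares the two orders, Section 6 gives examples, and Section 7 concludes.

## 2. Problem setting and background

We define the estimators in Section 2.1 and recall the required ergodic theory in Section 2.2.

### 2.1 Problem setting

Consider the plant
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k)\in\mathbb R^p. \tag{2.1}$$
The state set $\mathbb X$ is a compact subset of $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The input set $\mathbb U\subset\mathbb R^m$ is compact with nonempty interior.

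**Assumption 2.1 (Invariance).** We have $f(\mathbb X\times\mathbb U)\subseteq\mathbb X$. The maps $f,h$ are continuous and are Lipschitz in $x$, uniformly in $u$. The Lipschitz constant of $f$ is $\ell$.

**Assumption 2.2 (Ergodic operation).** The process $(x_k,u_k)_{k\in\mathbb Z}$ is a stationary ergodic solution of (2.1).

Constant inputs are allowed, so autonomous systems are included. We write $\mathcal U$ for the $\sigma$-algebra generated by all past and future inputs.

**Definition 2.3 (Linear-memory estimator).** A *feature stream* is a sequence of square-integrable random vectors $g_k\in\mathbb R^{q_k}$, $k\ge0$, whose dimensions $q_k$ are $\mathcal U$-measurable. Its *rate* is $\limsup_{T\to\infty} T^{-1}\sum_{k<T}\mathbb E q_k$. A *linear-memory estimator* of a dictionary $\Psi=(\psi_1,\dots,\psi_N)$ has the form
$$\hat z_k=b_k+\sum_{j=0}^kG_{kj}g_j \tag{2.2}$$
with $\mathcal U$-measurable coefficients. Its *mean-square error* is
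$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|\Psi(x_k)-\hat z_k|^2 .$$
Dividing by $\mathbb E|\Psi(x_0)|^2$ gives its *relative error*.

The features may be arbitrary nonlinear functions of the trajectory, and the coefficients need not be bounded.

To see how lifting first fits this definition, take a surrogate $z_{k+1}=A(u_k)z_k+B(u_k)$, $y_k=C(u_k)z_k+d(u_k)$ of any dimension. Its last $L$ outputs are affine in $z_{k-L}$, with coefficients determined by the inputs. Solving for $z_{k-L}$ by a pseudoinverse and propagating forward gives (2.2) with $g_k=y_{k-1}$, where $g_0$ holds the initial window. Luenberger and Kalman observers whose gains depend only on time and inputs have the same form. In each case the rate is $p$, whatever the lifted dimension and window length.

### 2.2 Ergodic theory background

For a finite Borel partition $\mathcal C$ of $\mathbb X$, let $c_k$ be the cell containing $x_k$. With $H$ denoting Shannon entropy in nats, set
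$$\mathcal H(\mathcal C)=H(c_0\mid c_{-1},c_{-2},\dots,\mathcal U),\qquad \mathcal H=\sup_{\mathcal C}\mathcal H(\mathcal C).$$
We call $\mathcal H$ the *entropy given the inputs*, and we use "chaotic" to mean $\mathcal H>0$. It is standard that
$$\mathcal H(\mathcal C)\to\mathcal H\quad\text{as the largest cell diameter tends to }0. \tag{2.3}$$
Indeed, $\mathcal H(\mathcal C')\le\mathcal H(\mathcal C)+H(c_0'\mid c_0)$, and the last term tends to zero for fixed $\mathcal C'$ (cf. Walters, 1982, Theorem 8.3).

Let $\mu_k$ be the conditional law of $x_k$ given $\mathcal U$. It has *exact dimension* $D$ if $\log\mu_0(B(x_0,\delta))/\log\delta\to D$ almost surely as $\delta\to0$, where $B(x_0,\delta)$ is the ball of radius $\delta$ about $x_0$.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P(\cdot\mid\mathcal U))$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm on this space. These quantities depend on the inputs, and $\mathbb E$ averages over them. Let $P_T$ be the orthogonal projector onto the span of $1$ and the components of $g_0,\dots,g_{T-1}$. For a stream of rate at most $q$, every estimator (2.2) satisfies
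$$\limsup_{T\to\infty}\frac{\mathbb E\operatorname{tr}P_T}{T}\le q,\qquad 
\sum_{k<T}\mathbb E|\Psi(x_k)-\hat z_k|^2\ge\mathbb E\sum_{k<T}\sum_i\|(I-P_T)\psi_i(x_k)\|^2. \tag{2.4}$$

## 3. The number of features required at a given resolution

In this section, $\mathcal C$ is a cubic grid of mesh $\delta$ with arbitrary offset, and $\chi=(\chi_c)_c$ is its dictionary of indicator functions. Since $|\chi|=1$, mean-square and relative errors agree. We begin with an inequality that needs no assumption on dimension.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal H>0$. Set*
$$\gamma=\Big(\frac{\mathcal H}{4+2n\log(\ell\sqrt n+2)}\Big)^2 .$$
*For every sufficiently fine grid, every $\beta>0$ and every feature stream of rate at most $q$,*
$$\liminf_{T\to\infty}\Big(\frac1T\,\mathbb E\sum_{k<T}\sum_c\|(I-P_T)\chi_c(x_k)\|^2\Big)^{1/2}\ge\gamma-\mathbb P\big(\mu_0(c_0)>\beta\big)-\sqrt{q\beta}. \tag{3.1}$$

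*Proof.* Let $E_k$ be conditional expectation given $\mathcal U$ and $(c_j)_{j\le k}$. The operators $Q_k=E_k-E_{k-1}$ are mutually orthogonal projectors. Write
$$e_{kc}=\chi_c(x_k),\qquad d_{kc}=Q_ke_{kc},\qquad \pi_c=E_{-1}e_{0c}.$$

First, we show that the $d_{kc}$ carry a fixed share of the energy. Given $c_{-1}$ and $u_{-1}$, the cell $c_0$ takes at most $S=(\ell\sqrt n+2)^n$ values. Let $t=\mathbb E(1-\max_c\pi_c)$. The binary entropy of $t$ is at most $2\sqrt t$. By (2.3) and Fano's inequality, fine grids therefore satisfy
$$\mathcal H/2\le\mathcal H(\mathcal C)\le(2+\log S)\sqrt t .$$
Hence
$$\mathbb E\sum_c\|d_{0c}\|^2=\mathbb E\Big(1-\sum_c\pi_c^2\Big)\ge t\ge\gamma .$$
Let $\sum'$ run over the pairs $(k,c)$ with $0\le k<T$ and $\mu_k(c)\le\beta$. Since $\|d_{kc}\|^2\le\mu_k(c)$,
$$\mathbb E\sum{}'\|d_{kc}\|^2\ge T\big(\gamma-\mathbb P(\mu_0(c_0)>\beta)\big). \tag{3.2}$$

Next, we bound the part of this energy that the features can capture. For fixed $k$, the $e_{kc}$ in this sum are orthogonal and have squared norms at most $\beta$. Consequently
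$$\sum{}'d_{kc}\otimes d_{kc}\preceq\beta\sum_{k<T}Q_k\preceq\beta I,
\qquad\text{so}\qquad \sum{}'\|P_Td_{kc}\|^2\le\beta\operatorname{tr}P_T .$$

Finally,
$$\|d_{kc}\|^2=\langle(I-P_T)e_{kc},d_{kc}\rangle+\langle e_{kc},P_Td_{kc}\rangle .$$
Both $\sum'\|e_{kc}\|^2$ and $\sum'\|d_{kc}\|^2$ are at most $T$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum{}'\|d_{kc}\|^2\le\Big(T\,\mathbb E\sum{}'\|(I-P_T)e_{kc}\|^2\Big)^{1/2}+\big(T\beta\,\mathbb E\operatorname{tr}P_T\big)^{1/2}.$$
Together with (3.2) and (2.4), this proves (3.1). ∎

The constant $\gamma$ depends on neither the mesh nor the memory. This yields our first main result.

Let $q_\infty(\delta,\eta)$ be the infimum of the rates of linear-memory estimators of $\chi$ with error at most $\eta$. Let $q_0(\delta,\eta)$ be the same infimum over memoryless estimators $\hat z_k=G_k\Gamma\chi(x_k)$, where $\Gamma$ is a constant matrix and only $G_k$ depends on the inputs.

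**Theorem 3.2 (Memory does not change the exponent).** *Suppose Assumptions 2.1 and 2.2 hold, $\mathcal H>0$, and $\mu_0$ has exact dimension $D>0$.*

*(i) For every $0<\eta<\gamma^2/4$,*
$$\lim_{\delta\to0}\frac{\log q_\infty(\delta,\eta)}{\log(1/\delta)}=\lim_{\delta\to0}\frac{\log q_0(\delta,\eta)}{\log(1/\delta)}=D .$$

*(ii) Fix an integer $s\ge1$ and $\varepsilon>0$. For all large $q$ and every feature stream of rate at most $q$, there is a function $\varphi$ with $\|\varphi\|_{C^s}\le1$ whose linear-memory estimators from this stream all have root-mean-square error at least $q^{-s/D-\varepsilon}$.*

*Proof.* Fix $0<a<D$. We claim that
$$\mathbb P\big(\delta^{D+a}\le\mu_0(c_0)\le\delta^{D-a}\big)\to1 . \tag{3.3}$$
The upper bound holds because a cell has diameter at most $\sqrt n\delta$. For the lower bound, let $c^+$ be the union of $c$ and its neighbors. Then $c_0^+$ contains $B(x_0,\delta)$, and $\sum_c\mu_0(c^+)\le3^n$. Thus $\mu_0(c_0)<\delta^{a/2}\mu_0(c_0^+)$ has probability at most $3^n\delta^{a/2}$, and (3.3) follows.

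(i) Apply Proposition 3.1 with $\beta=\delta^{D-a}$. For small $\delta$, the right side of (3.1) is at least $\gamma/2$ whenever
$$q\le(\gamma/4)^2\delta^{-(D-a)} . \tag{3.4}$$
This gives the lower bound for $q_\infty$, and $q_\infty\le q_0$.

For the upper bound, let $A_k$ be the set of cells with $\mu_k(c)\ge\delta^{D+a}$. It depends only on the inputs. Take $q=2\lceil\delta^{-D-a}\rceil+2$, and let $\Gamma$ have $q$ rows of independent standard Gaussian entries. Denote its columns indexed by $A_k$ by $\Gamma_{A_k}$. Estimate the coordinates in $A_k$ by $\Gamma_{A_k}^\dagger\Gamma\chi(x_k)$ and the others by zero.

This estimate is exact if $c_k\in A_k$. Otherwise, the mean of the inverse Wishart distribution shows that its squared error, averaged over $\Gamma$, is
$$1+\frac{|A_k|}{q-|A_k|-1}\le2 .$$
Some fixed $\Gamma$ therefore has error at most $2\mathbb P(c_0\notin A_0)$, which tends to zero by (3.3). Letting $a\to0$ proves (i).

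(ii) Set $\vartheta=\gamma^2/(32n)$. Averaging over offsets gives a grid for which $x_0$ lies within $\vartheta\delta$ of a cell boundary with probability at most $2n\vartheta=(\gamma/4)^2$. Choose smooth bumps $0\le b_c\le1$, supported inside the cubes, equal to $1$ outside this boundary layer, and satisfying $\|b_c\|_{C^s}\le C\delta^{-s}$. Under (3.4), the left side of (3.1) with $b_c$ in place of $\chi_c$ is at least $\gamma/4$.

For independent random signs $\sigma_c$, put $\varphi_\sigma=\sum_c\sigma_cb_c$. Then $\|\varphi_\sigma\|_{C^s}\le C\delta^{-s}$, and the mean of $\|(I-P_T)\varphi_\sigma(x_k)\|^2$ over the signs is $\sum_c\|(I-P_T)b_c(x_k)\|^2$. There are finitely many sign patterns. By (2.4), one of them has root-mean-square error at least $\gamma/4$ for every estimator. Normalize this function, choose $\delta$ of order $q^{-1/(D-a)}$ so that (3.4) holds, and take $a$ small. ∎

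Theorem 3.2 constrains the choice between window length and polynomial degree. Among the monomials of degree at most $d$ in the last $L$ outputs, only $O(L^{d-1})$ involve the newest output. The others are delayed copies. For fixed $d\ge2$, the worst error over the unit ball of $C^s$ is therefore at least $L^{-(d-1)s/D-o(1)}$. For $d=1$, it stays bounded away from zero.

**Remark 3.3.** For i.i.d. random diffeomorphisms satisfying their nondegeneracy hypotheses, Ledrappier and Young (1988b) show that $D$ exists and equals the Kaplan–Yorke dimension. In that setting, the Lyapunov exponents determine the exponent in Theorem 3.2.

## 4. The exact trade-off for volume-preserving plants

We now compute exactly what memory gains. Section 4.1 analyzes a finite time block. Section 4.2 shows that different blocks are almost orthogonal, and Section 4.3 combines the two results.

**Assumption 4.1.** The maps $f(\cdot,u)$ are volume-preserving $C^2$ diffeomorphisms of $\mathbb T^n$ that depend continuously on $u$ in the $C^2$ topology. The inputs are i.i.d., and $x_0$ is uniform and independent of them. The process is ergodic, and its largest Lyapunov exponent is positive.

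Write $M_{k,j}=\partial x_j/\partial x_k$ and $M_j=M_{0,j}$. Let $\Lambda>0$ be the sum of the positive Lyapunov exponents, counted with multiplicity. For a matrix with singular values $\sigma_i$, put $\omega(M)=\prod_i\max(1,\sigma_i)$. We use two published results.

* *Oseledets' theorem* (Arnold, 1998, Chapters 3 and 4). Almost surely there is a splitting $\mathbb R^n=\bigoplus_i O_i$ such that $k^{-1}\log|M_kw|$ tends to the exponent $\lambda_i$, uniformly over unit vectors $w\in O_i$. The projections of the splitting $\bigoplus_iM_kO_i$ have norms $e^{o(k)}$. Moreover, $k^{-1}\log\omega(M_k)\to\Lambda$.
* *Pesin's formula for random maps* (Ledrappier and Young, 1988a; Liu and Qian, 1995, Chapter IV). For i.i.d. maps drawn from a compact set of $C^2$ diffeomorphisms, with an absolutely continuous stationary measure, the entropy given the maps equals the mean sum of the positive exponents.

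Applying Pesin's formula and (2.3) to $J$-fold compositions gives, for grids of mesh $\delta$,
$$H(c_J\mid c_0,c_{-J},c_{-2J},\dots,\mathcal U)\to J\Lambda\qquad(\delta\to0). \tag{4.1}$$

The dictionary $\Psi_R$ consists of the $N$ modes $e^{2\pi i\,l\cdot x}$ with $l\in\mathbb Z^n$ and $|l|\le R$. We use complex notation for convenience. The feature spaces constructed below can be chosen closed under conjugation, so they have real bases of the same size.

Let $\theta$ be uniform on the unit ball $\mathbb B\subset\mathbb R^n$ and independent of the process. Define
$$\tau=\#\{k\ge0:|M_k^{-\top}\theta|\le1\},\qquad\kappa_j=\mathbb P(\tau=j).$$
The exponents sum to zero, so almost surely there is $w\ne0$ with $M_kw\to0$. Since $|\theta\cdot w|\le|M_k^{-\top}\theta||M_kw|$, we have $\tau<\infty$ almost surely, and $\sum_j\kappa_j=1$.

Let $\tau_i$ be the same count restricted to $k<i$, and put $\kappa_j^J=J^{-1}\sum_{i=1}^J\mathbb P(\tau_i=j)$. Since $\tau_i=\tau$ eventually,
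$$\sum_j|\kappa_j^J-\kappa_j|\to0\qquad(J\to\infty). \tag{4.2}$$

### 4.1 A common basis for one time block

Fix a block length $J$, and let $\Pi_k$ be the projector onto the span of the components of $\Psi_R(x_k)$. These components are orthonormal, so the right side of the second inequality in (2.4) equals $\mathbb E\sum_{k<T}\|(I-P_T)\Pi_k\|_F^2$.

Divide the torus into cubes $C$ of side $1/K$, where $K=\lceil R^{2/3}\rceil$. The *packets*
$$K^{n/2}\,1_C(x_0)\,e^{2\pi i\,l\cdot x_0},\qquad l\in K\mathbb Z^n,$$
form an orthonormal basis of the functions of $x_0$. Call a packet *active at time $k$* if $|M_k^{-\top}l|\le R$, with $M_k$ evaluated at the center of $C$. Its *multiplicity* is the number of times $0\le k<J$ at which it is active.

Let $\tilde\Pi_k$ project onto the packets active at time $k$, and let $W_j$ project onto the packets of multiplicity at least $j$. Then
$$\sum_{k<J}\tilde\Pi_k=\sum_{j=1}^JW_j. \tag{4.3}$$

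**Proposition 4.2.** *Suppose Assumption 4.1 holds and fix $J$. As $R\to\infty$,*
$$\|\Pi_k-\tilde\Pi_k\|_F^2=o(N)\quad(0\le k<J),\qquad \frac{\mathbb E\operatorname{tr}W_j}{JN}\to\kappa_j^J .$$
*The first estimate is uniform in the inputs.*

*Proof.* The ellipsoids $\mathbb B_k=M_k^\top\mathbb B$, $k<J$, have the volume of $\mathbb B$ and uniformly bounded eccentricity. Counting lattice points in each cube gives $\operatorname{tr}\tilde\Pi_k=N+o(N)$ and
$$\frac{\mathbb E\operatorname{tr}W_j}{N}\to\frac{\mathbb E\operatorname{vol}\{\zeta:\zeta\text{ lies in at least }j\text{ of }\mathbb B_0,\dots,\mathbb B_{J-1}\}}{\operatorname{vol}\mathbb B}.$$
For each such $\zeta$, there is exactly one $k$ such that $\zeta\in\mathbb B_k$ and $\zeta$ lies in exactly $j$ of $\mathbb B_k,\dots,\mathbb B_{J-1}$. Substituting $\zeta=M_k^\top\theta$ and using stationarity turns the right side into $\sum_{k<J}\mathbb P(\tau_{J-k}=j)=J\kappa_j^J$.

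Now take a mode of frequency $|l|\le(1-\varepsilon)R$ at time $k$. As a function of $x_0\in C$, it differs by $O(RK^{-2})=o(1)$ from a plane wave of frequency $M_k^\top l$. The packet coefficients of a plane wave are products of sinc functions. Hence the fraction of its energy at frequency distance at least $tK$ is $O(1/t)$.

All inactive packets are at distance at least a constant times $\varepsilon R$, and $R/K\to\infty$. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $\|(I-\tilde\Pi_k)\Pi_k\|_F^2=o(N)$. The first claim now follows from
$$\|\Pi_k-\tilde\Pi_k\|_F^2=\operatorname{tr}\tilde\Pi_k-N+2\|(I-\tilde\Pi_k)\Pi_k\|_F^2 .$$
∎

### 4.2 Almost orthogonality of different blocks

Proposition 4.2 fixes the time horizon and lets the resolution grow. Unlimited memory requires the opposite order of limits, so we must show that very old features do not become useful again.

Given a grid, let $\mathcal F_{bJ}$ be generated by $\mathcal U$ and the cells $c_{b'J}$ with $b'\le b$. In this section, $E_{bJ}$ denotes conditional expectation given $\mathcal F_{bJ}$. The projectors $Q^b=E_{(b+1)J}-E_{bJ}$ are mutually orthogonal.

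**Proposition 4.3.** *Suppose Assumption 4.1 holds and let $\varepsilon>0$. For every sufficiently large $J$, and then every sufficiently large $R$, there is a grid such that*
$$\mathbb E\sum_{k<J}\|(I-Q^0)\Pi_k\|_F^2\le\varepsilon JN .$$

*Proof.* Fix a small $a>0$, take the mesh $\delta=1/\lceil Re^{2aJ}\rceil$, and put $\rho=e^{aJ}/R$. Constants $C$ do not depend on $a,J,R$. The symbol $o_J(1)$ denotes terms that tend to zero as $J\to\infty$, uniformly in $k$. We estimate the two terms in
$$\|(I-Q^0)\Pi_k\|_F^2=\|(I-E_J)\Pi_k\|_F^2+\|E_0\Pi_k\|_F^2 .$$

*Step 1: the cells at both ends of a block almost determine the modes within it.* With probability $1-o_J(1)$,
$$|M_kw|\le e^{aJ}(|w|+|M_Jw|)\qquad\text{for all }w\text{ and }0\le k\le J. \tag{4.4}$$
To see this, split $w$ into its Oseledets components $w_i$. If $\lambda_i\le0$, then $|M_kw_i|\le e^{o(J)}|w|$. If $\lambda_i>0$, then $|M_kw_i|\le e^{o(J)}|M_Jw_i|\le e^{o(J)}|M_Jw|$.

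Suppose (4.4) holds at $x_0$, and let a trajectory $x'$ have the same inputs and the same cells at times $0$ and $J$. For fixed $J$, the error of linearization is $O(\delta^2)$. For large $R$ we obtain
$$|x_k-x_k'|\le Ce^{aJ}\delta\le Ce^{-aJ}/R .$$
Every mode therefore differs by at most $Ce^{-aJ}$ between the two trajectories. It follows that
$$N^{-1}\mathbb E\|(I-E_J)\Pi_k\|_F^2=o_J(1). \tag{4.5}$$

*Step 2: the earlier cells say almost nothing about these modes.* Let $x'$ now be a conditionally independent copy of $x$ given $\mathcal F_0$. It has the same inputs and the same cell at time $0$. Then
$$N^{-1}\mathbb E\|E_0\Pi_k\|_F^2=\mathbb E\,\mathcal K(x_k-x_k'),\qquad \mathcal K(z)=\frac1N\sum_{|l|\le R}e^{2\pi i\,l\cdot z}.$$
Represent $z$ in $[-\frac12,\frac12]^n$. Summing geometric series along its largest coordinate gives $|\mathcal K(z)|\le C/(R|z|)$. Hence
$$N^{-1}\mathbb E\|E_0\Pi_k\|_F^2\le Ce^{-aJ}+\mathbb P(|x_k-x_k'|\le\rho). \tag{4.6}$$

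Let $\Omega_k$ be the event that $\log\omega(M_{k,J})\le(J-k)\Lambda+aJ$ along $x'$. Stationarity, Oseledets' theorem and the bound on one-step derivatives give $\mathbb P(\Omega_k)=1-o_J(1)$. Put
$$A_k=\Omega_k\cap\{|x_k-x_k'|\le\rho\}.$$

For $t\ge1$, the $\delta$-neighborhood of a translate of $t\delta M\mathbb B$ meets at most $Ct^n\omega(M)$ cells. For large $R$, linearization errors on balls of radius $\rho$ or $\sqrt n\delta$ are smaller than $\delta$. Also, $\rho/\delta\le2e^{3aJ}$. Given the inputs and $x'$, the number of possible values of $c_J$ is therefore at most

* $Ce^{(J-k)\Lambda+(3n+1)aJ}$ on $A_k$;
* $Ce^{J\Lambda+aJ}$ on $\Omega_0\setminus A_k$, because $x_0$ and $x_0'$ share a cell;
* $e^{CJ}$ otherwise.

Specifying which case occurs costs at most $\log3$ in entropy. By conditional independence,
$$H(c_J\mid\mathcal F_0)=H(c_J\mid\mathcal F_0,x')\le J\Lambda+(3n+1)aJ-k\Lambda\,\mathbb P(A_k)+J\,o_J(1).$$
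By (4.1), the left side is at least $J\Lambda-1$ for large $R$. Thus $\mathbb P(A_k)\le C\sqrt a+o_J(1)$ for $k\ge\sqrt a\,J$.

Insert this in (4.6), use the trivial bound $1$ for the remaining $k$, and add (4.5). The sum in the proposition is at most $(C\sqrt a+o_J(1))JN$. Choosing $a$ small completes the proof. ∎

### 4.3 The optimal error

Let $\mathcal E_R(r)$ be the infimum of the relative errors of all linear-memory estimators of $\Psi_R$ with rate at most $rN$.

**Theorem 4.4 (Exact trade-off).** *Suppose Assumption 4.1 holds. For every $r>0$,*
$$\lim_{R\to\infty}\mathcal E_R(r)=\sum_{j\ge1}(\kappa_j-r)_+ . \tag{4.7}$$
*The limit vanishes if and only if $r\ge\kappa_1$, where*
$$\kappa_1=\mathbb P\big(|M_k^{-\top}\theta|>1\text{ for all }k\ge1\big)>0 .$$
*It is approached by estimators with finite memory and finite input preview. For $r>\kappa_1$, no preview is needed.*

*Proof.* By Proposition 4.2, replacing $\Pi_k$ by $\tilde\Pi_k$ changes $\|Z\Pi_k\|_F^2$ by $o(N)$, uniformly over contractions $Z$. We use this throughout.

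*Lower bound.* Fix $\varepsilon$ and choose $J$, $R$ and the grid as in Proposition 4.3. Let $T$ be a multiple of $J$. Repeat the packet construction in each block $b$, and write $W_j^b$ for the resulting projectors. By (4.3), Proposition 4.3 and stationarity, for large $R$,
$$\mathbb E\|(I-Q^b)W_j^b\|_F^2\le2\varepsilon JN .$$
Furthermore,
$$\|P_TW_j^b\|_F\le\|P_TQ^b\|_F+\|(I-Q^b)W_j^b\|_F,\qquad\sum_b\|P_TQ^b\|_F^2\le\operatorname{tr}P_T .$$
Minkowski's inequality and (2.4) give
$$\limsup_{T\to\infty}\frac1{TN}\,\mathbb E\sum_b\|P_TW_j^b\|_F^2\le(\sqrt r+\sqrt{2\varepsilon})^2 .$$
On the other hand, (4.3) gives
$$\sum_{k<T}\|(I-P_T)\tilde\Pi_k\|_F^2=\sum_{j=1}^J\sum_b\big(\operatorname{tr}W_j^b-\|P_TW_j^b\|_F^2\big),$$
and every term on the right is nonnegative. Hence
$$\liminf_{R\to\infty}\mathcal E_R(r)\ge\sum_j\big(\kappa_j^J-(\sqrt r+\sqrt{2\varepsilon})^2\big)_+ .$$
Let $J\to\infty$, using (4.2), and then let $\varepsilon\to0$.

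*Upper bound.* Fix $J$ and put $w_j=\mathbb E\operatorname{tr}W_j/(JN)$. This sequence is nonincreasing, and $w_{J+1}=0$. If $w_1\le r$, retain every packet of positive multiplicity. Otherwise, choose $j_*$ with $w_{j_*+1}\le r<w_{j_*}$. Retain all packets of multiplicity above $j_*$, together with the fraction
$$\frac{r-w_{j_*+1}}{w_{j_*}-w_{j_*+1}},$$
rounded down, of those of multiplicity $j_*$.

In each block, emit a retained packet as a feature when it first becomes active. The rate is at most $rN$. Estimate $\Psi_R(x_k)$ by its projection onto the retained packets active at time $k$.

Up to $o(N)$, the squared error in a block is the sum of the multiplicities of the discarded packets. The mean number of discarded packets of multiplicity at least $j$ is $JN(w_j-r)_++O(1)$. Therefore
$$\limsup_{R\to\infty}\mathcal E_R(r)\le\sum_j(\kappa_j^J-r)_+ ,$$
and $J\to\infty$ proves (4.7).

As a limit of nonincreasing sequences, $(\kappa_j)$ is nonincreasing. It sums to one, so $\kappa_1>0$, and the threshold follows. Finally, activity at time $k$ depends only on earlier inputs. Preview is used only to compute multiplicities, and for $r>\kappa_1$ and large $J,R$ no active packet is discarded. ∎

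Without memory, a dimension count gives the limiting error $(1-r)_+$. Unlimited memory thus reduces the number of features needed for vanishing error by exactly the factor $1/\kappa_1$. If the features are just the $p$ measured outputs, then $p/N\to0$ and the relative error tends to $1$. Asymptotically, such an observer does no better than the estimate zero.

**Remark 4.5.** If the operator norm of $M_1^{-1}$ is always at most $\bar\ell$, then $\kappa_1\le1-\bar\ell^{-n}$. For a flow sampled with period $T_s$, this gives $\kappa_1=O(T_s)$. Delays can therefore save a large factor under fast sampling, although that factor stays bounded as the resolution increases.

## 5. The order of lifting and delay embedding

We return to the question of Strässer et al. (2026, end of Section 4.1). To isolate the effect of the order, we allow arbitrary dependence on the inputs in both constructions.

The plant is *uniformly observable* if, for some $L$ and every input sequence, $L$ consecutive outputs determine the initial state. In this case, compactness makes $x_k$ a continuous function of
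$$\xi_k=(u_{k-L},\dots,u_{k-1},y_{k-L},\dots,y_{k-1});$$
compare their Proposition 3.1. By the Stone–Weierstrass theorem, polynomials in $(\xi_k,u_k)$ predict $y_k$ with arbitrarily small uniform error. Thus embedding first has no error floor. The features constructed in Sections 3 and 4 are then also computable from input-output data.

Lifting first and eliminating the lifted state as in Section 2.1 gives an *output-affine predictor*
$$\hat y_k=b(u_{k-L},\dots,u_k)+\sum_{j=1}^La_j(u_{k-L},\dots,u_k)\,y_{k-j}. \tag{5.1}$$
The link between such equations and exact state-affine realizations goes back to Sontag (1979). We bound the error of all predictors (5.1), and hence of all dictionaries at once.

The *observation space* is the span of $1$ and the components of the maps $x_0\mapsto y_k$, over all $k\ge0$ and all input sequences. Below, $C^s$ denotes the space of $s$ times continuously differentiable output maps, $1\le s<\infty$, on a closed box containing $\mathbb X\times\mathbb U$. In the torus case they are periodic in $x$.

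**Theorem 5.1 (Mean-square error floor).** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal H>0$. Let the inputs be i.i.d. with support $\mathbb U$, and let $(u_k)_{k\ge0}$ be independent of $(x_j,u_{j-1})_{j\le0}$. If the observation space is dense in $C(\mathbb X)$, then*
$$\inf_{L,\,a_j,\,b}\mathbb E|y_0-\hat y_0|^2>0 .$$
*The density condition holds for a residual set of $h\in C^s$.*

*Proof.* Let $V_k$ be the closed span of $1$ and the components of $y_j$, $j<k$, in the conditional Hilbert space. Suppose the infimum is zero. By stationarity, the components of $y_k$ belong to $V_k$ almost surely. Hence $V_k=V_0$ for all $k\ge0$.

Write $y_k=\varphi_v(x_0)$ with $v=(u_0,\dots,u_k)$. By independence, the distance from $\varphi_v(x_0)$ to $V_0$ is a function of $v$ and the earlier inputs. It is continuous in $v$ and vanishes almost surely. By Fubini's theorem and full support, it almost surely vanishes for every $v$.

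By density, $V_0$ then contains all continuous functions of $x_0$, and hence all indicators. Projecting onto finite windows and using dominated convergence, we can estimate the indicator dictionary of any grid with arbitrarily small error at rate $p$.

To reach a contradiction, we show that $\mu_0$ has no atoms. The stationary sequence $\mu_k(\{x_k\})$ is nondecreasing, so by ergodicity it equals a constant $t$. If $t>0$, then $x_0$ takes only $1/t$ values given the inputs. This bounds $H(c_0,\dots,c_T\mid\mathcal U)$ independently of $T$ and forces $\mathcal H=0$. Thus $t=0$, and $\mu_0(c_0)\to0$ almost surely as $\delta\to0$. Proposition 3.1 with $\beta=\gamma^2/(16p)$ now gives error at least $\gamma^2/4$ for fine grids, a contradiction.

For the last claim, fix a smooth $\varphi$ and $\varepsilon>0$. The set of $h$ whose observation space comes within distance less than $\varepsilon$ of $\varphi$ is open. To see that it is dense, approximate $h$ by a map polynomial in $u$, of degree less than some $d$. Add $t\,(u^{(1)})^d\varphi(x)$ to its first component, with $t\ne0$ small. A finite difference of order $d$ in the first input $u^{(1)}$ recovers $\varphi$ exactly. Intersecting over countably many $\varphi$ and $\varepsilon$ proves the claim. ∎

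The genericity argument uses the feedthrough in (2.1). For uniform error bounds, which robust controller design requires, neither feedthrough nor chaos is needed.

**Theorem 5.2 (One unstable equilibrium suffices).** *Suppose Assumption 2.1 holds. For some $\bar u\in\mathbb U$, let $f(\cdot,\bar u)$ have a fixed point $x^*$ in the interior of $\mathbb X$. Assume it is $C^1$ near $x^*$ and its Jacobian there has an eigenvalue of modulus greater than one. Assume either that*

*(i) $p=1$ and the plant is uniformly observable, or that*

*(ii) $p$ is arbitrary and $h$ belongs to a certain open dense subset of $C^s$.*

*Then there is $\varepsilon_*>0$ such that every predictor (5.1), of any order, has worst-case error at least $\varepsilon_*$ over the trajectories in $\mathbb X$ with input $\bar u$.*

*Proof.* By the unstable manifold theorem (Hirsch et al., 1977, Section 5), there are $\rho_0<1$ and uncountably many points admitting backward orbits with $|x_k-x^*|=O(\rho_0^{|k|})$ as $k\to-\infty$. By invariance, these orbits extend forward in $\mathbb X$. Choose $p$ of them so that each $x_0^i$ differs from $x^*$ and lies on none of the previously chosen orbits.

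Let $\Delta_k$ be the matrix with columns $h(x_k^i,\bar u)-h(x^*,\bar u)$. Then
$$\Delta(z)=\sum_{k\in\mathbb Z}\Delta_kz^k$$
is analytic on $\rho_0<|z|<1$.

We first show that $\det\Delta\not\equiv0$. In case (i), this follows from observability. For (ii), fix $z\in(\rho_0,1)$ and consider the functionals
$$\varphi\mapsto\sum_kz^k\big(\varphi(x_k^i)-\varphi(x^*)\big).$$
On bumps of height one shrinking to $x_0^i$, the $i$th functional has a positive limit and the earlier ones tend to zero. The functionals are therefore independent. Thus $h\mapsto\Delta(z)$ is a continuous linear surjection onto the $p\times p$ matrices. The preimage of the invertible matrices is the required open dense set.

Choose $\rho\in(\rho_0,1)$ such that $\Delta$ is invertible on $|z|=\rho$. By Gohberg and Krein (1960), an invertible matrix function with an absolutely convergent Laurent series on this circle factors as
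$$\Delta(z)=\Delta_+(z)\operatorname{diag}(z^{\nu_1},\dots,z^{\nu_p})\Delta_-(z).$$
Here the $\nu_i$ are integers. The functions $\Delta_+^{\pm1}$ have absolutely convergent expansions in nonnegative powers of $z$, and $\Delta_-^{\pm1}$ in nonpositive powers.

Write the first column of $\Delta_-^{-1}$ as $\sum_{j\ge0}v_jz^{-j}$. Since $\rho<1$, we have $\sum_j|v_j|_1<\infty$. The factorization shows that
$$s_k=\sum_{j\ge0}\Delta_{k+j}v_j$$
vanishes for $k<\nu_1$, while $s_{\nu_1}\ne0$.

Suppose (5.1) has uniform error at most $\varepsilon$. Its coefficients are constant under $\bar u$. Subtracting its error at the equilibrium shows that each column of $\Delta_k-\sum_ja_j\Delta_{k-j}$ has norm at most $2\varepsilon$. Hence
$$|s_{\nu_1}|=\Big|s_{\nu_1}-\sum_{j=1}^La_js_{\nu_1-j}\Big|\le2\varepsilon\sum_j|v_j|_1 .$$
This is a positive lower bound on $\varepsilon$ that does not depend on the predictor. ∎

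Some hypothesis of instability is necessary. If the past inputs determine the state, martingale convergence makes the mean-square error of (5.1) tend to zero even with all $a_j=0$.

**Remark 5.3.** The lower bounds concern estimates that are linear in the features. They do not apply to linear filters followed by a nonlinear decoder (Andrieu and Praly, 2006), or to observers whose gains depend on the estimate. They also do not exclude stabilization by means of an imperfect model.

## 6. Examples

We illustrate the results on two plants that can be analyzed by hand.

### 6.1 A chaotic plant

On $\mathbb T^2$, consider
$$x_{k+1}=Ax_k+\begin{bmatrix}0\\1\end{bmatrix}u_k,\qquad A=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad y_k=e^{2\pi i\,x_k^{(1)}},$$
with i.i.d. inputs and uniform initial state. The complex output counts as two real outputs. Two samples determine the state, and embedding first gives the exact model
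$$y_{k+2}=y_{k+1}^3\,\overline{y_k}\,e^{2\pi iu_k}.$$
Given the inputs, the outputs and their conjugates at different times are distinct nonconstant Fourier modes of $x_0$. The best output-affine predictor is therefore zero.

Let $\lambda=(3+\sqrt5)/2$. The function $k\mapsto|A^{-k}\theta|^2$ is convex, so a wave vector that leaves the unit disc never returns. The disc and the ellipse $A^j\mathbb B$ intersect in area $4\arctan\lambda^{-j}$. Thus
$$\kappa_j=\frac4\pi\big(\arctan\lambda^{1-j}-\arctan\lambda^{-j}\big),\qquad(\kappa_1,\kappa_2,\kappa_3,\kappa_4)\approx(0.535,\,0.280,\,0.114,\,0.044).$$
Vanishing error requires about $0.535N$ features per sample, even with unlimited memory. At rate $0.1N$, the limiting relative error is about $0.63$, compared with $0.9$ without memory.

### 6.2 A bistable plant

Consider
$$x_{k+1}=\tanh(2x_k)+u_k,\qquad y_k=x_k,\qquad\mathbb X=[-2,2],\quad\mathbb U=[-1,1].$$
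This plant satisfies the smoothness and observability assumptions of Strässer et al. (2026) with $L=1$. The set $\mathbb X$ is invariant, and the origin is unstable for zero input. Embedding first predicts its output to any accuracy, whereas Theorem 5.2(i) gives an error floor for lifting first.

There is no conflict with the success of long windows in their example. That plant has the exact linear lifting $(x_1,x_2,x_1^2)$, and its state set is not invariant.

## 7. Conclusion

For chaotic plants with a positive exact conditional dimension, linear memory leaves the exponent of the required feature count unchanged. For volume-preserving plants on a torus with i.i.d. inputs, its gain for Fourier dictionaries is given exactly by the sojourn time of a wave vector. We also showed that the order of lifting and delay embedding matters. Under the conditions of Section 5, lifting first leaves an error floor that embedding first avoids for uniformly observable plants. Exact trade-off curves for dissipative plants and a classification of the zero-entropy case remain open.
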